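# TENSOR PRODUCT SPACE ANOVA MODELS WITH SPACE-FILLING DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2000) showed that a tensor product space ANOVA model with $d$ covariates and smoothness $m$ can be fitted at the univariate rate, up to a log factor, if the design is sampled from a density bounded away from zero and infinity. We ask how much of this survives when the design is only known to fill the cube evenly. Suppose that in every axis-parallel box of volume at least $\delta$, the proportion of points divided by the volume lies between fixed constants $0<C_1<1<C_2$. Here $\delta$ is small, but at least a constant multiple of $(\log n)/n$. We bound the minimax integrated squared error for the worst such design, above and below, by Lin's rate plus a term $\delta^{2m/\gamma}$. For large $d$, both bounds have $\gamma$ of order $\sqrt d$ in the additive model, and of order $d/\log d$ in the saturated model. Thus the curse of dimensionality returns, although not at full strength. For a fixed interaction order $r\ge2$ we obtain two different powers of $d$. By contrast, a small discrepancy $\Delta$ costs at most order $\Delta^m$ in every dimension, and this is sharp when $d\ge2$ and $\Delta$ is at least a constant multiple of $(\log n)^d/n$. The penalized likelihood estimator attains all the upper bounds.

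*Key words and phrases.* Functional ANOVA, tensor product space, fixed design, discrepancy, concurvity, optimal rate of convergence, curse of dimensionality, smoothing splines.

## 1. Introduction

Additive models can be estimated at the univariate rate in any fixed dimension [Stone (1985)]. Tensor product space ANOVA (TPS-ANOVA) models keep nearly the same rate while allowing interactions of every order [Lin (2000)]. Both results concern independent covariates with a well-behaved joint density. In planned experiments, however, the points are chosen rather than sampled. Even with observational data one would like a condition that refers to the points at hand.

For other smoothing splines such conditions are classical. Cox (1984) used the distance between the empirical distribution function and its limit. Utreras (1988) showed that quasi-uniform points give thin plate splines their optimal rate. Without noise, the quality of a design for isotropic Sobolev spaces is determined by its holes [Krieg and Sonnleitner (2024)].

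Less is known for TPS-ANOVA. Chen (1991) and Dai and Chien (2017) treated regular grids. Kalogridis (2026) extended Lin's theorem to more general estimators, and Ferrere, Gamboa and Loubes (2026) studied dependent covariates in additive models, both with random designs. In approximation theory, Temlyakov (2018) showed that well-spread points discretize the norms of trigonometric polynomials with frequencies in any *single* box of a given volume. Tensor product spaces require sums over many such boxes. Byrenheid, Kämmerer, Ullrich and Volkmer (2017) showed that rank-one lattices lose half the order of convergence in these spaces.

In this paper we determine how far Lin's theorem extends to evenly spread designs. We observe
$$y_i=f_0(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at a fixed design $X=(\mathbf x_1,\dots,\mathbf x_n)$ in $[0,1]^d$, with independent $N(0,\sigma^2)$ errors. The upper bounds use only the first two moments of the errors. Let $m\ge1$ and $1\le r\le d$ be integers. Let $F$ be the subspace of $\otimes^dH^m([0,1])$ consisting of all ANOVA terms of order at most $r$, with the Sobolev norm $\|\cdot\|_F$. The minimax risk of the design is
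$$\mathcal R(X)=\inf_{\tilde f}\sup_{\|f_0\|_F\le1}E\int(\tilde f-f_0)^2\,d\mathbf x .$$
The loss is the sum of the integrated squared errors of the ANOVA components. Lin's rate is
$$\psi_n=[n(\log n)^{1-r}]^{-2m/(2m+1)} .$$
The penalized likelihood estimator $\hat f_\lambda$ minimizes $n^{-1}\sum(y_i-f(\mathbf x_i))^2+\lambda J(f)$ over $F$. As in Lin (2000), $J$ is any nonnegative quadratic form for which $\int f^2+J(f)$ is equivalent to $\|f\|_F^2$.

*Note.* Conventions on constants are collected at the end of the paper.

A *box* is a product of intervals in $[0,1]^d$. Write $|Q|$ for its volume and $P_n(Q)$ for the proportion of design points in it. Evenness can be measured by the absolute or by the relative error of $P_n(Q)$. The absolute error gives the discrepancy $D(X)=\sup_Q|P_n(Q)-|Q||$, for which the answer is simple.

**THEOREM 1.1.** *There are positive constants $c,C,K,\Delta_0$ such that the following hold for large $n$ and $\Delta\le\Delta_0$.*

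(i) *If $D(X)\le\Delta$ and $\lambda=\max(\psi_n,\Delta^m)$, the maximum risk of $\hat f_\lambda$ is at most $C(\psi_n+\Delta^m)$.*

(ii) *If $d\ge2$ and $\Delta\ge K(\log n)^d/n$, some design with $D(X)\le\Delta$ has $\mathcal R(X)\ge c(\psi_n+\Delta^m)$.*

Small discrepancy forces the design toward one particular density. Lin's assumption is a bound on a ratio, and its counterpart for a fixed design is the following. Fix $0<C_1<1<C_2$. We call $X$ *$\delta$-balanced* if
$$C_1|Q|\le P_n(Q)\le C_2|Q|\qquad\text{for every box with }|Q|\ge\delta .$$
No design is $\delta$-balanced for $\delta<1/(n+1)$. A uniform random sample is $\delta$-balanced with high probability when $\delta$ is a large multiple of $(\log n)/n$. Our main result is the next theorem.

**THEOREM 1.2.** *Define $\gamma_-$ and $\gamma_+$ by the table.*

| Model | $\gamma_-$ | $\gamma_+$ |
|---|---|---|
| additive, $r=1$ | $a\sqrt d$ | $b\sqrt d$ |
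| fixed $r\ge2$ | $a\,(d^r/\log d)^{1/(r+1)}$ | $b\,d^{3r/(3r+1)}$ |
| $r\ge\log d$, including $r=d$ | $a\,d/\log d$ | $b\,d/\log d$ |

*The positive numbers $a,b$ and a threshold $d_0$ can be chosen, depending only on $C_1,C_2$ and in the middle row on $r$, so that the following holds. For $d\ge d_0$ there are positive constants $c,C,K,\delta_0$ such that, for large $n$ and $\delta\le\delta_0$:*

(i) *If $X$ is $\delta$-balanced and $\lambda=\max(\psi_n,\delta^{2m/\gamma_+})$, the maximum risk of $\hat f_\lambda$ is at most $C(\psi_n+\delta^{2m/\gamma_+})$.*

(ii) *If $\delta\ge K(\log n)/n$, some $\delta$-balanced design has $\mathcal R(X)\ge c(\psi_n+\delta^{2m/\gamma_-})$.*

Take $\delta=K(\log n)/n$. Then all balanced designs attain Lin's rate if $2m+1>\gamma_+$, and some miss it by a power of $n$ if $2m+1<\gamma_-$. The smoothness needed to escape the curse of dimensionality is therefore of exact order $\sqrt d$ in the additive model and $d/\log d$ in the saturated model. This is so even if every box of volume at least $\delta$ holds its share of the points to within one percent. For fixed $r\ge2$ our two bounds do not match, and the correct power of $d$ is left open.

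Let us explain where the exponents come from. A box of volume $\delta$ can resolve oscillations of frequency $\delta^{-1/s}$ in only about $s$ coordinates. Now confine the design to the set where a sum of $L$ independent bounded oscillations vanishes. This is an exact concurvity in the sense of Buja, Hastie and Tibshirani (1989). It barely changes the joint density of a group of much fewer than $\sqrt L$ of the oscillations. An additive function supplies $L=d$ terms, which gives $\sqrt d$. Interactions of order $\log d$ supply about $d^2$ terms, arranged so that any third of the coordinates determine at most $d$ of them. Each factor of an interaction uses up smoothness, which gives $d/\log d$.

Section 2 prepares the function spaces, and Section 3 proves the lower bounds. Section 4 limits how well any concurvity can be hidden, and Section 5 applies this to the estimator.

The proof of Theorem 1.1(i) follows the approach of Cox (1984), and the example for part (ii) is akin to the lattice phenomenon mentioned above. The weak effect of conditioning on a sum is familiar from Diaconis and Freedman (1980). The upper bounds for interactions use ideas from the analysis of Boolean functions, which are credited in Section 2.3.

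## 2. The parameter space

### 2.1. Eigensystem and intermediate norms

Write $\|f\|_X^2=\int f^2dP_n$, and let $\|\cdot\|_{(\alpha)}$ be the norm of $\otimes^dH^\alpha$. We use three facts from Lin (2000).

First, $F$ has an orthogonal basis $\{\varphi_i\}$ that is orthonormal in $L_2$. With $\nu_i=\|\varphi_i\|_F^{-2}$, his Lemma 2.3 with $b=0$ and $b=1$ gives
$$\sum_i(1+\lambda/\nu_i)^{-1}\le C\lambda^{-1/2m}\big(\log(e/\lambda)\big)^{r-1},\qquad0<\lambda\le1.\tag{1}$$
Second, his Lemma 2.2 gives $\|f^2\|_{(1)}\le C\|f\|_{(1)}^2$. Third, his Proposition 4.2 and Hölder's inequality give $\|f\|_{(\alpha)}\le C\|f\|_2^{1-\alpha/m}\|f\|_F^{\alpha/m}$ for $0<\alpha\le1$. By Young's inequality, we therefore have, for $\eta>0$,
$$\|f\|_2\le C\big(\|f\|_X+\eta^\alpha\|f\|_{(\alpha)}\big)\quad\Longrightarrow\quad\|f\|_2^2\le C'\big(\|f\|_X^2+\eta^{2m}\|f\|_F^2\big).\tag{2}$$

### 2.2. Step functions

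For $j\in\mathbb N_0^d$, the dyadic boxes of shape $j$ have sides $2^{-j_1},\dots,2^{-j_d}$ and partition the cube. Put $|j|=\sum j_l$. Let $\mathcal V_k$ be the span of the indicators of those dyadic boxes whose shape has $|j|\le k$ and at most $r$ nonzero entries.

**LEMMA 2.1.** *Let $X$ be $\delta$-balanced with $\delta\le2^{-2k}$. If $\|g\|_2\le C\|g\|_X$ for all $g\in\mathcal V_k$, then $\|f\|_2^2\le C'(\|f\|_X^2+2^{-2mk}\|f\|_F^2)$ for all $f\in F$.*

The proof is in the Appendix.

### 2.3. Finite product spaces

Step functions are functions of finitely many blocks of binary digits. We therefore consider variables $x_v$, $v\in V$, each ranging over a finite alphabet, with the uniform product distribution $\pi$. Expectations, variances and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_4$ refer to $\pi$ unless marked otherwise. A *cell* $x_A$ is the set obtained by fixing the variables in $A\subset V$.

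Let $\mathrm{Av}_A$ average over the variables in $A$, and put $L_u=\prod_{v\in u}(I-\mathrm{Av}_v)$. The ANOVA decomposition is $f=\sum_{u\subset V}f_u$, and $L_uf=\sum_{w\supset u}f_w$. The *degree* of $f$ is the largest $|u|$ with $f_u\ne0$. We write $f^{u,x}$ for $L_uf$ regarded as a function of the remaining variables, with $x_u$ held fixed. Its mean is $f_u(x_u)$, and its degree is at most that of $f$ minus $|u|$.

**LEMMA 2.2.** *Let $f$ have degree at most $p\ge1$, let $\|f\|_\infty\le1$, and let $\tau>0$. There is a partition into cells, each fixing at most $16p^6288^p\tau^{-2}$ variables, such that $E\operatorname{var}(f\mid\mathrm{cell})\le\tau^2$.*

For binary variables, results of this kind are due to Dinur, Friedgut, Kindler and O'Donnell (2007). We need a bound that is free of the alphabet sizes, and give a proof in the Appendix. It combines three known devices:

- the use of Markov's inequality by Nisan and Szegedy (1994);
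- the fourth moment inequality of Keevash, Lifshitz, Long and Minzer (2024);
- the degree reduction of Nisan and Smolensky [see Buhrman and de Wolf (2002)].

## 3. Lower bounds

### 3.1. Two bounds for every design

**LEMMA 3.1.** *Every design has $\mathcal R(X)\ge c\psi_n$ for large $n$. If a nonzero $f\in F$ vanishes on $X$, then also $\mathcal R(X)\ge\|f\|_2^2/\|f\|_F^2$.*

PROOF. Consider the functions $\prod_{l\le r}\sqrt2\cos(2\pi k_lx_l)$ with positive integers $k_l$ and $\prod k_l\le N$. Their number $M$ is of order $N(\log N)^{r-1}$. They are orthonormal in $L_2$, orthogonal in $F$, and have squared $F$-norm at most $CN^{2m}$.

Let $N$ be a small multiple of $[n(\log n)^{1-r}]^{1/(2m+1)}$. Then all combinations with coefficients in $\{0,n^{-1/2}\}$ lie in the unit ball of $F$. Changing one coefficient gives a Kullback–Leibler divergence of at most $2^{r-1}/\sigma^2$, whatever the design. Assouad's lemma [Tsybakov (2009), Theorem 2.12] yields $\mathcal R(X)\ge cM/n\ge c\psi_n$.

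For the second claim, the functions $\pm f/\|f\|_F$ give the same distribution of the data. □

### 3.2. Designs with small discrepancy

For an interval $I\subset[0,1]$, an integer $N\ge1$ and $y\in[0,1)$, put
$$w_I(y)=N^{-1}\#\{k\in\{0,\dots,N-1\}:(k+y)/N\in I\}.$$
Then
$$\int_0^1w_I(y)\,dy=|I|,\qquad\big|w_I(y)-|I|\big|\le1/N.\tag{3}$$

PROOF OF THEOREM 1.1(ii). Let $N=\lceil(2/\Delta)^{1/2}\rceil$, and map $[0,1)^{d+1}$ into the cube by
$$\Phi(z_0,\dots,z_d)=\Big(\frac{\lfloor Nz_1\rfloor+z_0}N,\ \frac{\lfloor Nz_2\rfloor+z_0}N,\ z_3,\dots,z_d\Big).$$
The preimage of a box $Q=\prod I_l$ has volume $\int w_{I_1}w_{I_2}\cdot\prod_{l\ge3}|I_l|$. By (3), this differs from $|Q|$ by at most $N^{-2}\le\Delta/2$.

For $l=1,2$ the admissible values of $\lfloor Nz_l\rfloor$ form an interval of integers, and each endpoint changes at most once as $z_0$ varies. So the preimage is a disjoint union of at most five boxes.

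Let $X$ be the image of the $n$-point Hammersley set in $[0,1)^{d+1}$, whose discrepancy is $O((\log n)^d/n)$ [Niederreiter (1992), Chapter 3]. Then $D(X)\le\Delta$ if $K$ is large. The function $\cos2\pi Nx_1-\cos2\pi Nx_2$ vanishes on $X$, has $L_2$ norm 1, and has $F$-norm at most $CN^m$. Apply Lemma 3.1. □

### 3.3. Concurvity with nearly uniform marginals

Let $0<\epsilon<1$. Consider a list $u_1,\dots,u_L$ of nonempty subsets of $\{1,\dots,d\}$, with repetitions allowed. We call it *$(p,s,\epsilon)$-sparse* if every $|u_i|\le p$, if $1\le s<d/2$, and if there is $t\ge s$ such that

- $t^2+d\le\epsilon L$, and
- no set of $s$ coordinates contains more than $t$ members of the list.

**LEMMA 3.2.** *For all large $d$, a $(p,s,\epsilon)$-sparse list exists in each of the following cases.*

(a) *$p=1$ and $s=\lfloor\sqrt d/\lceil2/\epsilon\rceil\rfloor$.*

(b) *$p\ge2$ is fixed and $s=\lfloor(\epsilon d^p/(46\log d))^{1/(p+1)}\rfloor$.*

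(c) *$p=\lceil\log d\rceil$ and $s=\lfloor d/3\rfloor$.*

PROOF. For (a), list each singleton $\lceil2/\epsilon\rceil$ times, and take $t=\lceil2/\epsilon\rceil s\le\sqrt d$.

Take $t=\lceil s\log d\rceil$ in case (b), and $t=d$ in case (c). For large $d$ we have in both cases
$$t\ge\max(s,\sqrt d),\qquad\binom ds\le e^t,\qquad t(s/d)^p\le\epsilon/23 .$$
Let $L=\lceil2t^2/\epsilon\rceil\le3t^2/\epsilon$, and form each $u_i$ independently from $p$ uniform draws with replacement. The probability that some set of size $s$ contains $t$ or more members is at most
$$\binom ds\binom Lt(s/d)^{pt}\le\big(e^2L(s/d)^p/t\big)^t\le(3e^2/23)^t<1.\qquad□$$

**PROPOSITION 3.1.** *For each $\epsilon_0\in(0,1)$ there is $\epsilon>0$, depending only on $\epsilon_0$, with the following property. If a $(p,s,\epsilon)$-sparse list exists, then there are a function $g$ and a probability measure $\mu$ on the torus $(\mathbb R/\mathbb Z)^d$ such that:*

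- *$g$ is a sum of smooth functions of at most $p$ variables, and $g\not\equiv0$;*
- *$\mu(g=0)=1$;*
- *every $s$-dimensional marginal of $\mu$ has a density between $1-\epsilon_0$ and $1+\epsilon_0$.*

PROOF. We first let each coordinate carry $L$ independent signs. Place $2^L$ disjoint closed arcs of equal length on the circle, leaving gaps of total length $\zeta=\epsilon/(d\sqrt L)$. Label the arcs by the elements of $\{\pm1\}^L$ so that neighbors differ in one entry, that is, by a cyclic Gray code.

Choose smooth functions $\chi_1,\dots,\chi_L$ with values in $[-1,1]$ that equal the entries of the label on each arc. Keep $\chi_i$ constant across every gap where the $i$th entry does not change. At any point, then, at most one $\chi_i$ differs from $\pm1$. Choose also a smooth $U$ with $|U|\le2$ that maps each arc linearly onto $[-1,1]$.

If $x$ is uniform on the union of the arcs, the $\chi_i(x)$ are fair signs, $U(x)$ is uniform on $[-1,1]$, and all of these are independent. Define
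$$g(\mathbf x)=\sum_{i=1}^L\prod_{l\in u_i}\chi_i(x_l)+\sum_{l=1}^dU(x_l).$$

Let $\mathcal G$ be the set of points with at most $s$ coordinates in gaps. Fix a set $S$ of size $s$ and an arbitrary value of $x_S$. Let the other coordinates be independent and uniform, and let $\mathcal A$ be the event that they all fall in arcs. Then $\mathcal A\subset\mathcal G$ and $\Pr(\mathcal A)\ge1-d\zeta$.

Call $i$ *free* if $u_i\not\subset S$ and $|\chi_i(x_l)|=1$ for all $l\in S$. The number $L'$ of free indices is at least $L-t-s\ge L-2t$. Fix $l_0\notin S$. Given $\mathcal A$, we have a sum of three independent terms,
$$g=Y+U(x_{l_0})+W,$$
where $Y$ is the sum of the free products and $W$ collects the rest. Thus $Y$ is a sum of $L'$ independent fair signs. Also $W$ is a sum of at most $d$ independent uniform variables plus a term bounded by $4t$, so $EW^2=O(t^2+d)$. All $O(\cdot)$ constants in this proof are absolute.

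The density of $Y+U(x_{l_0})$ at $y$ is $\frac12\Pr(Y=k)$, where $k$ is the integer nearest to $y$ with the parity of $L'$. The largest of these binomial probabilities is $(2/\pi L')^{1/2}(1+O(1/L'))$. The ratio of $\Pr(Y=k)$ to the largest lies between $1-O(k^2/L')$ and 1. Hence the density equals
$$(2\pi L')^{-1/2}\big[1+O((1+y^2)/L')\big]\qquad\text{for all real }y .$$
Averaging over $W$, we find that given $\mathcal A$ the density of $g$ on $[-1,1]$ is $(2\pi L)^{-1/2}(1+O(\epsilon))$. In particular $g\not\equiv0$.

On $\mathcal G\setminus\mathcal A$, condition on which coordinates fall in gaps. Since $d>2s$, some coordinate outside $S$ falls in an arc. Its term $U$ makes the conditional density of $g$ at most $1/2$. By the choice of $\zeta$, we get for $0<\eta\le1$
$$\Pr(\mathcal G,\ |g|\le\eta\mid x_S)=2\eta(2\pi L)^{-1/2}(1+O(\epsilon)),$$
uniformly in $S$ and $x_S$. So the uniform distribution on $\mathcal G\cap\{|g|\le\eta\}$ has $s$-dimensional marginal densities $1+O(\epsilon)$. Let $\mu$ be a weak limit point of these distributions as $\eta\to0$. The marginal bounds pass to the limit, and $\mu$ is carried by $\{g=0\}$. □

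### 3.4. Balanced designs

PROOF OF THEOREM 1.2(ii). Put $\epsilon_0=\frac14\min(1-C_1,C_2-1)$. Use case (a), (b) with $p=r$, or (c) of Lemma 3.2, according to the row of the table. In each case $p\le r$, and $(s+1)/p\ge\gamma_-$ for a suitable $a$. Take $g$ and $\mu$ from Proposition 3.1.

Let $N=\lceil M\delta^{-1/(s+1)}\rceil$, where $M$ is a large constant. Let $\mu_N$ be the law of $(\mathbf k+\mathbf y)/N$, where $\mathbf y\in[0,1)^d$ has law $\mu$ and $\mathbf k$ is independent and uniform on $\{0,\dots,N-1\}^d$. For a box $Q=\prod I_l$,
$$\mu_N(Q)=\int\prod_lw_{I_l}(y_l)\,d\mu .$$
If $|Q|\ge\delta/2$, at most $s$ sides of $Q$ are shorter than $\delta^{1/(s+1)}/2$. For each other side, (3) shows that $w_{I_l}/|I_l|$ is within $2/M$ of 1. We integrate the short sides using the marginal bounds. For large $M$ this gives
$$\big|\mu_N(Q)/|Q|-1\big|\le2\epsilon_0\qquad\text{whenever }|Q|\ge\delta/2 .$$

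Draw $n$ independent points from $\mu_N$. There are at most $2(n^2+1)^{2d}$ open or closed boxes with corners in $n^{-2}\mathbb Z^d$. If $n\delta\ge K\log n$ with $K$ large, Chernoff's inequality shows that with positive probability all those of volume at least $\delta/2$ satisfy $|P_n(Q)/|Q|-1|\le3\epsilon_0$. Any box of volume at least $\delta$ lies between two such boxes whose volumes are within $2d/n^2$ of its own. For large $n$ we thus obtain a $\delta$-balanced design.

The function $f(\mathbf x)=g(N\mathbf x)$ belongs to $F$ and vanishes on this design. It has $\|f\|_2=\|g\|_2>0$ and $\|f\|_F\le CN^{pm}$. By Lemma 3.1,
$$\mathcal R(X)\ge c(\psi_n+N^{-2pm})\ge c(\psi_n+\delta^{2mp/(s+1)})\ge c(\psi_n+\delta^{2m/\gamma_-}).\qquad□$$

## 4. Comparison of norms on finite product spaces

Arrange the variables in $d$ columns of height $h$, so that $V=\{1,\dots,d\}\times\{1,\dots,h\}$. Later $(l,i)$ will be the $i$th block of digits of $x_l$. A box cannot fix a block without fixing the earlier ones. We therefore define the closure
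$$\bar A=\{(l,i):(l,i')\in A\text{ for some }i'\ge i\}.$$
For an integer $p\ge h$, let $\mathcal P_p$ be the span of the functions of $x_u$ with $|\bar u|\le p$. When $h=1$ these are the functions of degree at most $p$.

Put $\kappa=C_2/C_1$. A probability measure $\mu$ is *$s$-regular* if the ratios $\mu(x_A)/\pi(x_A)$, over all cells with $|\bar A|\le s$, are within a factor $\kappa$ of one another. Taking $A=\emptyset$ shows that they then lie in $[1/\kappa,\kappa]$.

Conditioning an $s$-regular measure on $x_u$ gives an $(s-|\bar u|)$-regular measure, on the space in which the alphabets in $u$ are single points. If $\mu$ is $p$-regular, summing over ANOVA components gives
$$\|f\|_\mu\le C\|f\|_2,\qquad f\in\mathcal P_p,\tag{4}$$
where $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm. We want the reverse inequality, with a constant free of the alphabet sizes. We begin with bounded functions.

**DEFINITION 4.1.** A number $s\ge p$ is *sufficient* if for every $\zeta>0$ there is $c_\zeta>0$, not depending on the alphabets, such that $\int|f|\,d\mu\ge c_\zeta$ whenever $\mu$ is $s$-regular, $f\in\mathcal P_p$, $\|f\|_\infty\le1$ and $\|f\|_1\ge\zeta$.

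### 4.1. Additive functions

**LEMMA 4.1.** *Let $h=p=1$, $q=\lfloor\sqrt d\rfloor+1$ and $t=\lceil32\kappa^2q\rceil$. Then $t+q$ is sufficient.*

PROOF. If $t+q\ge d$, then $\mu\ge\pi/\kappa$ and there is nothing to prove. Otherwise write $f=g_0+\sum_lg_l(x_l)$, with $g_0$ constant, $Eg_l=0$ and $|g_l|\le2$. Order the variables so that $v_l=\|g_l\|_2$ is nonincreasing, and put
$$M=|g_0|+\sum_{l=1}^tv_l,\qquad H=g_0+\sum_{l=1}^tg_l .$$
Then $M\ge\zeta/d$ and $|H|\le1$. Constants in this proof may depend on $\zeta$.

We first show that $\pi(|H|\ge M/8)\ge c$. If $|g_0|\ge M/4$, this follows from $E|H|\ge M/4$. Otherwise let primes denote independent copies. The difference $g_l-g_l'$ is symmetric, is bounded by 4, and has variance $2v_l^2$. So it is at least $v_l$ with probability at least $v_l^2/32$, and it is nonnegative with probability at least $1/2$. Use the first event when $v_l\ge M/(2t)$, and the second otherwise. With probability at least $c$ we get $H-H'\ge3M/4-M/2=M/4$, which proves the claim. Replacing $f$ by $-f$ if necessary, we have $\mu(H\ge M/8)\ge c$.

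Fix $x_1,\dots,x_t$ with $H\ge M/8$, and let $\nu$ be the conditional measure, which is $q$-regular. Put $v=M/t$. It is enough to prove
$$\int|f|\,d\nu>\frac M{32\kappa}(1+2/v)^{-q}.\tag{5}$$
For $l>t$ we have $v_l\le v$, so the functions
$$\phi_l^\pm=1+(g_l^\pm-Eg_l^\pm)/v$$
are probability densities; here $g_l^\pm$ are the positive and negative parts. They satisfy
$$\phi_l^+-\phi_l^-=g_l/v,\qquad\phi_l^\pm\le1+2/v,\qquad E|g_l|\phi_l^\pm\le2v .$$

Draw $l_1,\dots,l_q$ at random without replacement from $\{t+1,\dots,d\}$, and write $\mathbf E$ for expectation over this draw. For $0\le j\le q$ put
$$z_j=\mathbf E\int\prod_{i\le j}\phi_{l_i}^+\prod_{i>j}\phi_{l_i}^-\,d\nu\in[0,\kappa].$$
For $j\ge1$ let $G_j$ be the same product with its $j$th factor removed. Averaging over $l_j$ given the other indices, we get
$$z_j-z_{j-1}=\frac1{v(d-t-q+1)}\,\mathbf E\int\Big(f-H-\sum_{i\ne j}g_{l_i}\Big)G_j\,d\nu .$$
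Suppose (5) fails. By the regularity of $\nu$, the last integral is at most
$$\frac M{32\kappa}-\frac M{8\kappa}+2\kappa qv\le-\frac M{32\kappa}.$$
Hence $z_0-z_q\ge qt/(32\kappa d)>\kappa$, which is impossible. □

### 4.2. Functions with interactions

**LEMMA 4.2.** *There is an absolute constant $C_0\ge1$ such that, for all $1\le h\le p$ and $0<\rho\le1/2$, the number $s=10\rho d+\kappa(C_0/\rho)^{3p}$ is sufficient.*

PROOF. Put
$$\Lambda=(4/\rho)^p\ge8,\qquad s_1=5\rho d+\Lambda,\qquad s_2=s_1+256\,\kappa p^7288^p\Lambda^3 .$$
We choose $C_0$ so that $s_1+s_2\le s$. For a cell $x_B$ define
$$\Gamma_f(x_B)=|E(f\mid x_B)|-\big[\kappa\Lambda\operatorname{var}(f\mid x_B)\big]^{1/2}.$$
This quantity does not involve $\mu$.

For $0\le\theta\le\rho$, let $S_\theta$ contain the first $G_l$ variables of column $l$, where the $G_l$ are independent and $\Pr(G_l\ge i)=\theta^i$ for $i\le h$. Then $S_\theta$ equals its closure, and $\Pr(u\subset S_\theta)=\theta^{|\bar u|}$. Since $E(3/2)^{G_l}\le1+2\rho$,
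$$\Pr(|S_\theta|>s_1)\le e^{2\rho d}(2/3)^{s_1}\le(2/3)^\Lambda\le1/(2\Lambda).\tag{6}$$

*Step 1.* We show that
$$|E_\mu(f\mid x_B)|\ge\Gamma_f(x_B)\qquad\text{if }|\bar B|\le s_2.\tag{7}$$
Let $\omega$ be the density of $\mu(\cdot\mid x_B)$ with respect to $\pi(\cdot\mid x_B)$. When $|S_\rho|\le s_1$, its marginal on $S_\rho\setminus B$ is at most $\kappa$, so $\sum_{u\subset S_\rho\setminus B}\|\omega_u\|_2^2\le\kappa$. If $|\bar u|\le p$, then by (6)
$$\Pr(u\subset S_\rho,\ |S_\rho|\le s_1)\ge\rho^p-1/(2\Lambda)\ge1/\Lambda .$$
Taking expectations gives $\sum_{|\bar u|\le p}\|\omega_u\|_2^2\le\kappa\Lambda$. The function $f(x_B,\cdot)$ has components only for these $u$. So the Cauchy–Schwarz inequality bounds $|E_\mu(f\mid x_B)-E(f\mid x_B)|$ by $[\kappa\Lambda\operatorname{var}(f\mid x_B)]^{1/2}$, and (7) follows.

*Step 2.* We show that every $f\in\mathcal P_p$ satisfies
$$\max_{|\bar B|\le s_2}\ \max_{x_B}\Gamma_f(x_B)\ge\|f\|_\infty/(4\Lambda).\tag{8}$$
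Assume $|f(x)|=\|f\|_\infty=1$. The average of $E(f\mid x_{S_\theta})$ over $S_\theta$ is $\sum_u\theta^{|\bar u|}f_u(x)$. This is a polynomial in $\theta$ of degree at most $p$, with modulus 1 at $\theta=1$. By Chebyshev's bound on the growth of polynomials [Rivlin (1990)], its modulus is at least $(\rho/4)^p=1/\Lambda$ somewhere in $[0,\rho]$. By (6), there is then a set $A$ with $|\bar A|\le s_1$ and $|E(f\mid x_A)|\ge1/(2\Lambda)$.

Apply Lemma 2.2 to $f(x_A,\cdot)$ with $\tau^{-2}=16\kappa\Lambda^3$. Each further variable adds at most $h\le p$ to the size of the closure, so the resulting cells $x_B$ have $|\bar B|\le s_2$. The average of $\Gamma_f$ over these cells is at least $1/(2\Lambda)-(\kappa\Lambda)^{1/2}\tau=1/(4\Lambda)$. This proves (8).

*Step 3.* The cell in (8) may have very small probability, so we apply (8) on a random grid. Let $\|f\|_\infty\le1$. For each $v$ draw $M$ independent uniform letters $Z_{v,1},\dots,Z_{v,M}$. Define $f^*(k)=f((Z_{v,k_v})_{v\in V})$ on $\{1,\dots,M\}^V$. Then $f^*$ belongs to the class $\mathcal P_p$ of that space, and $E\|f^*\|_\infty\ge\|f\|_1$.

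Each of the $(M+1)^{dh}$ cells $k_B$ of the grid gives a uniformly distributed cell $Z(k_B)$ of the original space. Given $Z(k_B)$, the averages of $f^*$ and $f^{*2}$ over $k_B$ are unbiased for the corresponding conditional moments of $f$. Each changes by at most $2/M$ when one of the other letters changes. By the bounded differences inequality [McDiarmid (1989)], each errs by more than $M^{-1/4}$ with probability at most $2\exp(-\sqrt M/(2dh))$. Therefore
$$E\max_{k_B}|\Gamma_{f^*}(k_B)-\Gamma_f(Z(k_B))|\le\epsilon_M,$$
where $\epsilon_M\to0$ as $M\to\infty$, uniformly in $f$ and the alphabets. Combining this with (7), (8) and regularity, we get
$$\frac{\|f\|_1}{4\Lambda}\le\epsilon_M+\sum_{k_B:\,|\bar B|\le s_2}E\big|E_\mu(f\mid Z(k_B))\big|\le\epsilon_M+\kappa(M+1)^{dh}\int|f|\,d\mu .$$
Choose $M$ with $\epsilon_M\le\zeta/(8\Lambda)$. □

### 4.3. Removing the bound on the function

**PROPOSITION 4.1.** *If $s$ is sufficient and $\mu$ is $(s+ph)$-regular, then $\|f\|_2\le C\|f\|_\mu$ for all $f\in\mathcal P_p$. The constant does not depend on $\mu$ or on the alphabets.*

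PROOF. We show by induction on $i\le p$ that the inequality holds for $(s+ih)$-regular measures and members of $\mathcal P_p$ of degree at most $i$. The case $i=0$ is trivial. Let $f$ have degree at most $i$, with $\|f\|_2=1$, and put $\eta=\|f\|_\mu$. We must bound $\eta$ from below.

For $1\le|u|\le i$ put $W_u(x_u)=[E_\mu(f^2\mid x_u)]^{1/2}$. Then $\|W_u\|_2\le\kappa^{1/2}\eta$. Expanding $I=\prod_{v\in u}(L_v+\mathrm{Av}_v)$ gives
$$f^{u,x}=f(x_u,\cdot)-\sum_{w\subsetneq u}\mathrm{Av}_{u\setminus w}f^{w,x}.$$
The left side has degree at most $i-|u|$, and $\mu(\cdot\mid x_u)$ is $(s+(i-|u|)h)$-regular. Apply the induction hypothesis on the left and (4) to the sum on the right, both for this conditional measure. We obtain
$$\|f^{u,x}\|_2\le C\Big(W_u(x_u)+\sum_{w\subsetneq u}\|f^{w,x}\|_2\Big).$$
Since $\|f^{\emptyset,x}\|_2=1$, iterating this bound gives a constant $C'\ge1$ with
$$|f_u(x_u)|\le\|f^{u,x}\|_2\le C'+C'\sum_{\emptyset\ne w\subset u}W_w(x_w).$$

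Truncate each component $f_u$ at $\pm C'$, and call the sum $\tilde f$. Then $\tilde f\in\mathcal P_p$, $\|\tilde f\|_\infty\le H=2^{dh}C'$ and $\|f-\tilde f\|_2\le C\eta$. By (4), $\|\tilde f\|_\mu\le C\eta$. If $\eta$ is below a suitable constant, then $\|\tilde f\|_2\ge1/2$, and so $\|\tilde f/H\|_1\ge1/(4H^2)$. Since $s$ is sufficient, $\int|\tilde f|\,d\mu\ge c$. Hence $\eta\ge c$. □

## 5. The penalized likelihood estimator

### 5.1. The deterministic and stochastic errors

The following standard calculation turns a comparison of norms into a risk bound.

**LEMMA 5.1.** *Suppose that*
$$\|f\|_2^2\le C\big(\|f\|_X^2+\tau\|f\|_F^2\big)\qquad\text{for all }f\in F.\tag{9}$$
*If $\tau$ is below a constant, $n$ is large and $\lambda=\max(\psi_n,\tau)$, then $\hat f_\lambda$ is unique and its maximum risk is at most $C'\lambda$.*

PROOF. Let $T(f,g)=\int fg\,dP_n+\lambda J(f,g)$, where $J(\cdot,\cdot)$ is the bilinear form of $J$. Substitute $\|f\|_F^2\le C(\|f\|_2^2+J(f))$ in (9). For small $\tau$ this gives
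$$\|f\|_2^2+\lambda\|f\|_F^2\le C\,T(f,f).\tag{10}$$
So $T$ is an inner product equivalent to that of $F$, and the estimator is unique. We have $\hat f_\lambda-f_0=\beta+\xi$, where for all $g\in F$
$$T(\beta,g)=-\lambda J(f_0,g),\qquad T(\xi,g)=n^{-1}\sum_j\varepsilon_jg(\mathbf x_j).$$
Taking $g=\beta$ gives $T(\beta,\beta)\le\lambda J(f_0)$. Hence $\|\beta\|_2^2\le C\lambda$.

Define $g_i$ by $T(g_i,g)=\int\varphi_ig$ for all $g\in F$. By (10),
$$E\Big(\int\xi\varphi_i\Big)^2=\frac{\sigma^2}n\|g_i\|_X^2\le\frac{\sigma^2}nT(g_i,g_i)=\frac{\sigma^2}n\sup_g\frac{(\int\varphi_ig)^2}{T(g,g)}\le\frac C{n(1+\lambda/\nu_i)}.$$
Summing over $i$, and using (1) and $\lambda\ge\psi_n$, we get $E\|\xi\|_2^2\le C\psi_n$. □

### 5.2. Rates of convergence

PROOF OF THEOREM 1.1(i). The Koksma–Hlawka inequality [Niederreiter (1992), Chapter 2] bounds $|\int g\,dP_n-\int g|$ by $D(X)$ times the Hardy–Krause variation of $g$. That variation is at most $C\|g\|_{(1)}$. With $g=f^2$, Section 2.1 gives $\|f\|_2^2\le\|f\|_X^2+C\Delta\|f\|_{(1)}^2$. By (2) with $\alpha=1$ and $\eta=\Delta^{1/2}$, inequality (9) holds with $\tau=\Delta^m$. Apply Lemma 5.1. □

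PROOF OF THEOREM 1.2(i). We may assume $\gamma_+\ge2$. It is enough to prove
$$\|g\|_2\le C\|g\|_X\qquad\text{for all }g\in\mathcal V_k,\tag{11}$$
whenever $2^{-k\gamma_+}\ge\delta$ and $k$ is a positive multiple of an integer $h$ that depends only on $d$ and $r$. Indeed, Lemma 2.1 with the largest such $k$ then gives (9) with $\tau=\delta^{2m/\gamma_+}$, and Lemma 5.1 applies.

*The first two rows.* Take $h=1$ and $p=r$. Let the $l$th variable consist of the first $k$ binary digits of $x_l$. Then $\mathcal V_k\subset\mathcal P_p$. A cell that fixes at most $s$ variables is a box of volume at least $2^{-ks}$. So the distribution of the digits under $P_n$ is $\gamma_+$-regular.

For $r=1$, Lemma 4.1 provides a sufficient number of order $\sqrt d$. For fixed $r\ge2$, Lemma 4.2 with $\rho=\frac12d^{-1/(3r+1)}$ provides one of order $d^{3r/(3r+1)}$. In both cases Proposition 4.1 gives (11) if $b$ is large enough.

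*The third row.* This argument is valid for every $r$. Let $h$ be the largest integer with $(2C_0)^{3h}\le d$. For large $d$ it is positive and of order $\log d$. By Lemma 4.2 with $p=h$ and $\rho=1/2$, the number $(5+\kappa)d$ is sufficient. Put $s=(5+\kappa)d+h^2$, and choose $b$ so that $\gamma_+\ge(d+s)/h$.

Write $k=hw$. Cut the binary expansion of each coordinate into blocks of $w$ digits, numbered $0,1,2,\dots$. Fixing block 0 in every coordinate selects a cube $Q$ of side $2^{-w}$. Within $Q$, let the variable $(l,i)$ be block $i$ of $x_l$, for $1\le i\le h$.

The indicator of a dyadic box of shape $j$ depends only on the variables $(l,i)$ with $iw<j_l$. This set equals its closure and has at most $|j|/w$ elements. Hence the restriction to $Q$ of any $g\in\mathcal V_k$ belongs to $\mathcal P_h$.

A cell of $Q$ with $|\bar A|\le s$ is a disjoint union of boxes, each of volume at least $2^{-w(d+s)}\ge2^{-k\gamma_+}\ge\delta$. So $P_n(\cdot\mid Q)$ is $s$-regular. Proposition 4.1 gives
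$$\frac1{|Q|}\int_Qg^2\le\frac C{P_n(Q)}\int_Qg^2\,dP_n .$$
Since $P_n(Q)\ge C_1|Q|$, summing over the cubes proves (11). □

## APPENDIX

PROOF OF LEMMA 2.1. Let $\Pi_i$ average a univariate function over the dyadic intervals of length $2^{-i}$, with $\Pi_{-1}=0$. Put $\alpha=7/8$. We have
$$\|g-\Pi_ig\|_2^2\le2^i\iint_{|x-y|\le2^{-i}}(g(x)-g(y))^2\,dx\,dy .$$
Multiplying by $4^{\alpha i}$ and summing gives at most a constant times the squared Slobodeckij seminorm of $H^\alpha$. Hence $\sum_i4^{\alpha i}\|(\Pi_i-\Pi_{i-1})g\|_2^2\le C\|g\|_{H^\alpha}^2$. Taking tensor products, with $W_j=\otimes_l(\Pi_{j_l}-\Pi_{j_l-1})$, we get
$$\sum_j4^{\alpha|j|}\|W_jf\|_2^2\le C\|f\|_{(\alpha)}^2 .$$

Put $f_\ell=\sum_{|j|=\ell}W_jf$, so that $\|f_\ell\|_2\le C2^{-\alpha\ell}\|f\|_{(\alpha)}$. Since $\|W_jf\|_\infty\le2^{|j|/2}\|W_jf\|_2$ and $f$ is continuous, $\sum f_\ell$ converges to $f$ at every point. For $f\in F$ we have $\sum_{\ell\le k}f_\ell\in\mathcal V_k$.

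For $\ell>k$, group the shapes with $|j|=\ell$ by rounding each entry up to a multiple of $\lceil\ell/(2d)\rceil$. There are at most $(2d+1)^d$ groups. The sum of the $W_jf$ in one group is constant on dyadic boxes of a single shape, of volume at least $2^{-3\ell/2-d}$. Every box satisfies $P_n(Q)\le C_2\max(|Q|,\delta)$, since a small box can be enlarged to volume $\delta$. Therefore
$$\|f_\ell\|_X^2\le C(1+\delta2^{3\ell/2})\|f_\ell\|_2^2\le C2^{3(\ell-k)/2}\|f_\ell\|_2^2 .$$
As $\alpha>3/4$, both norms of $\sum_{\ell>k}f_\ell$ are at most $C2^{-\alpha k}\|f\|_{(\alpha)}$. Applying the hypothesis to $\sum_{\ell\le k}f_\ell$ gives $\|f\|_2\le C(\|f\|_X+2^{-\alpha k}\|f\|_{(\alpha)})$. Now use (2). □

PROOF OF LEMMA 2.2. *Step 1: Markov's inequality.* Let $f$ have degree at most $p$, with $\|f\|_\infty\le1$. For disjoint sets $u_1,\dots,u_M$ and any points $x,y$, we claim
$$\sum_i|f(y_{u_i},x_{V\setminus u_i})-f(x)|\le4p^2.\tag{12}$$
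Consider the indices $i$ for which the difference has a given sign. For each of them, independently with probability $\theta$, replace $x_{u_i}$ by $y_{u_i}$. The expected value of $f$ is a polynomial in $\theta$ of degree at most $p$, bounded by 1 on $[0,1]$. Its derivative at 0 is the sum of the selected differences. By Markov's inequality for polynomials [Rivlin (1990)], this is at most $2p^2$ in modulus. Adding the two signs proves (12). Taking singletons and averaging over $y$ gives
$$\sum_v\|L_vf\|_1\le4p^2.\tag{13}$$

*Step 2: fourth moments.* Let $\mathcal T=\prod_v(\mathrm{Av}_v+\frac12L_v)$. For every function $g$ with values in a real Hilbert space,
$$E|\mathcal Tg|^4\le\sum_{w\subset V}E\Big[\big\{E(|L_wg|^2\mid x_w)\big\}^2\Big].\tag{14}$$
To see this, let $z$ be a fixed vector and $Y$ a centered random vector. Expanding, and using $2|z||Y|^3\le|z|^2|Y|^2+|Y|^4$, gives
$$E|z+Y/2|^4\le|z|^4+\tfrac74|z|^2E|Y|^2+\tfrac5{16}E|Y|^4\le(E|z+Y|^2)^2+E|Y|^4 .$$
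Apply this in one variable $v$, and let $\mathcal T'$ be the operator for the other variables. We get
$$E|\mathcal Tg|^4\le E(\mathrm{Av}_v|\mathcal T'g|^2)^2+E|\mathcal T'L_vg|^4 .$$
Now use induction on $|V|$. In the first term, regard $g$ as taking values in the Hilbert space of functions of $x_v$. This yields the terms of (14) with $v\notin w$. In the second, fix $x_v$. This yields the terms with $v\in w$.

Let $g$ be real-valued of degree at most $p$, and put $\beta(g)=\max_{w,x}\|g^{w,x}\|_2$, where $w=\emptyset$ is included. Apply (14) to $\tilde g=\sum2^{|u|}g_u$, for which $\mathcal T\tilde g=g$. By orthogonality,
$$E((L_w\tilde g)^2\mid x_w)\le4^p\beta(g)^2,\qquad\sum_w\|L_w\tilde g\|_2^2\le8^p\|g\|_2^2 .$$
Hence $\|g\|_4^4\le32^p\beta(g)^2\|g\|_2^2$. Hölder's inequality $\|g\|_2^6\le\|g\|_1^2\|g\|_4^4$ then gives
$$\|g\|_2^2\le6^p\beta(g)\|g\|_1.\tag{15}$$

*Step 3: one round.* Let $f$ be as in Step 1, and let $\eta>0$. Call a set $u$ with $1\le|u|\le p$ *active* if $E_x|f(y_u,x_{V\setminus u})-f(x)|>\eta$ for some $y_u$. Let $A$ be the union of a maximal disjoint family of active sets. By (12), $|A|\le4p^3/\eta$. Put $g=\mathrm{Av}_Af$.

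Let $u$ be disjoint from $A$, with $1\le|u|\le p$. No subset of $u$ is active, and
$$f^{u,y}=\sum_{w\subset u}(-1)^{|u\setminus w|}E_{x_u}\big[f(y_w,x_{V\setminus w})-f(x)\big].$$
So $\|g^{u,y}\|_1\le\|f^{u,y}\|_1\le2^p\eta$. For every other nonempty $u$ we have $g^{u,y}=0$.

Let $\beta'$ be the maximum of $\|g^{u,y}\|_2$ over nonempty $u$ and all $y$. Each of these functions has $\beta(g^{u,y})\le\beta'$. Applying (15) to the maximizer gives $\beta'\le12^p\eta$. Applying (15) to each $g^{\{v\},y}$, and then (13) to $g$, gives
$$\operatorname{var}g\le\sum_v\|L_vg\|_2^2\le6^p\beta'\sum_v\|L_vg\|_1\le4p^272^p\eta=:\omega^2 .$$

*Step 4: iteration.* Suppose $f$ has degree at most $i\le p$ and $\|f\|_\infty\le1$. We show by induction that $f$ is within $(2^i-1)\omega$, in $L_2$, of a function that is constant on the cells of a partition, each cell fixing at most $4ip^3/\eta$ variables. This is clear for $i=0$.

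For $i\ge1$ take $A$ from Step 3. The function $\mathrm{Av}_Af$ is within $\omega$ of a constant. Every component of $f-\mathrm{Av}_Af$ involves a variable in $A$. So for each fixed $x_A$ this difference has degree at most $i-1$, and it is bounded by 2. Applying the induction hypothesis within each cell $x_A$ gives a total error of at most $\omega+2(2^{i-1}-1)\omega=(2^i-1)\omega$.

Finally take $i=p$ and $\eta=\tau^2/(4p^2288^p)$, so that $2^p\omega=\tau$. □

**Notation and conventions.** The symbols $c,C,C'$ denote positive constants that may change from line to line. These, together with $K$, $\delta_0$, $\Delta_0$ and the meaning of "large $n$", may depend on $d,r,m,\sigma,J,C_1,C_2$. In Section 4, constants may also depend on $p$, $h$, $\rho$ and $s$. They never depend on $n$, $\delta$, $\Delta$, the design, the regression function or the alphabet sizes. Logarithms are natural. Dyadic intervals are closed on the left and open on the right, except that the last one contains 1.
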